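# The separation breakdown point of the generalized uncorrelating transform

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized uncorrelating transform (GUT) of Ollila and Koivunen separates complex sources by jointly diagonalizing a scatter matrix and a spatial pseudo-scatter matrix. We ask what fraction of outliers is needed before some output contains as much interference as signal. The analysis is at the population level, for a large number $d$ of independent symmetric sources. For sources with bounded kurtosis and no concentration at zero, the fraction is $O(d^{-2})$ whenever the two matrices use bounded, smooth weights of the Mahalanobis distance. This includes S-estimators tuned for maximal breakdown. For normal sources, smoothness is not needed. For Tyler's scatter paired with the sign pseudo-covariance matrix, we find the contamination needed for each level of interference up to a relative error $O(1/d)$. The largest breakdown point of this pair over the same class of sources is $(\ln 2+o(1))/d^2$. In contrast, for normal sources with circularity coefficients equally spaced in $[0,1/2]$, the best of all GUTs has a breakdown point of exact order $1/d$.

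**Keywords:** Blind source separation; Breakdown point; Circularity coefficient; Maximum bias; Robustness; Tyler's M-estimator

## 1. Introduction

The strong-uncorrelating transform [2,3] solves complex independent component analysis (ICA) by diagonalizing the covariance and pseudo-covariance matrices. Ollila and Koivunen [1] replaced these by a general scatter matrix and spatial pseudo-scatter matrix. In their simulations with four sources, robust choices withstood 1% of outliers. Related constructions use two scatter matrices [4,5]. The rationale is that a separating matrix should inherit the robustness of the two matrices that define it.

This paper asks how much of that robustness is inherited. Separation can fail long before either matrix becomes singular or unbounded, so we define breakdown directly by the interference in the outputs.

Much is known about the matrices themselves. Monotone M-estimators of scatter, and Tyler's estimator, break down at a contamination of order $1/d$ [6,7], whereas S-estimators can reach $1/2$ [8]. In high dimension, smooth S-estimators give nearly equal weight to all points near the typical Mahalanobis distance [9]. Locally linear estimators have a bias that grows with the dimension [10], which projection and depth estimators avoid [11,12]. For real non-normal sources satisfying suitable moment conditions, sum-of-squares ICA algorithms tolerate a fraction of outliers that does not depend on $d$ [14]. Circularity coefficients in high dimension have been studied for uncontaminated normal data [15]. To our knowledge, the breakdown point of a GUT as a separator has not been determined.

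We show that the robust GUTs of [1] break down at a contamination $O(d^{-2})$, and that a high-breakdown S-estimator does not help. Each of two effects costs a factor $d$. Some two of the $d$ circularity coefficients differ by only $O(1/d)$. Also, an outlier at the typical Mahalanobis distance can put all its energy, $d$ times the usual amount, on those two sources. The proof uses a feature of the complex problem: the scatter matrix does not see the phases of the outliers, while the pseudo-scatter matrix does. We then show that, for normal sources, the second factor can be removed by a different GUT and the first cannot.

Section 2 fixes the model. Section 3 defines separation breakdown and treats GUTs with radial weights. Section 4 treats the class of all GUTs, and Section 5 concludes. Appendix A checks the conditions on the weights for standard estimators, and Appendix B contains the proofs.

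## 2. Preliminaries

### 2.1. Notations

We write $(\cdot)^H$, $(\cdot)^T$ and $(\cdot)^*$ for Hermitian transpose, transpose and conjugate, and $j$ for the imaginary unit. The coordinate vectors are $e_1,\dots,e_d$. The Euclidean and operator norms are $\|\cdot\|$, and $\|\cdot\|_F$ is the Frobenius norm. Matrix error terms are in operator norm. Constants $c$, and those in $O(\cdot)$, depend only on the parameters $\kappa$, $K$ and $\theta$ introduced below.

If $z$ has law $G$, then $G^\circ$ is the law of $e^{j\phi}z$ with $\phi$ uniform and independent of $z$.

### 2.2. Generalized uncorrelating transform

A scatter matrix is a positive definite Hermitian functional with $C(Az)=AC(z)A^H$ for invertible $A$. A spatial pseudo-scatter matrix is a complex symmetric functional with $P(Uz)=UP(z)U^T$ for unitary $U$. A GUT matrix is any $W$ for which $C(Wz)=I$ and $P(Wz)$ is diagonal and non-negative. The diagonal entries are its circularity coefficients. It is computed by whitening, $v=C^{-1/2}z$, followed by the Takagi factorization of $P(v)$ [1, Section 3.2].

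### 2.3. ICA model

Let $z=As$ with $A$ invertible. Since the GUT is equivariant [1, Theorem 1], we take $A=I$. Let $F$ be the law of $s$. We always assume A1, and we state when A2 is used.

**A1** The sources are independent and symmetric ($s_i$ and $-s_i$ have the same law), with $E|s_i|^2=1$ and $Es_i^2=k_i\in[0,1]$.

**A2** $E|s_i|^4\le\kappa$, and $\Pr(|s_i|\le t)\le\kappa t$ for all $t>0$.

The normalization in A1 only fixes scales and phases. Normal sources satisfy A2 with $\kappa=3$. Uniform, logistic, PSK and square QAM sources satisfy it for a suitable $\kappa$. Put
$$\Delta=\min_{a\ne b}|k_a-k_b|\le\frac1{d-1}.$$

If a law is invariant under sign changes of the coordinates, equivariance makes $C$ and $P$ diagonal. Thus every GUT defined at $F$ separates the sources when its circularity coefficients are distinct.

## 3. Separation breakdown

### 3.1. Definition

A row $w^H$ of $W$ produces the output $w^Hs$. Its *interference share* is
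$$1-\max_l|w_l|^2/\|w\|^2 .$$
We contaminate $F$ to $G=(1-\varepsilon)F+\varepsilon N$, where $N$ is any law with no atom at $0$.

**Definition 1.** For $0<\theta\le\pi/4$, let $\varepsilon_\theta$ be the infimum of those $\varepsilon$ for which, for some $N$, either the GUT is undefined at $G$ or some GUT matrix of $G$ has a row with interference share at least $\sin^2\theta$. The *separation breakdown point* is $\varepsilon^*=\varepsilon_{\pi/4}$.

Below $\varepsilon^*$, every output is dominated by a single source. Two elementary facts connect this notion with circularity coefficients. The second is a residual bound in the spirit of Davis and Kahan [16].

**Lemma 1.** *(i) If $C(G)$ and $P(v)$ are diagonal and two diagonal entries of $P(v)$ have the same modulus, then some GUT matrix has a row with interference share $1/2$.*

*(ii) Let $\Lambda=\mathrm{diag}(\lambda_i)$ with $\lambda_1\ge\dots\ge\lambda_d\ge0$, and let $0<\theta\le\pi/4$. Suppose that $\|w\|=1$, $\max_l|w_l|^2\le\cos^2\theta$ and $\|\Lambda w^*-\nu w\|\le\xi$ for some $\nu\in\mathbb C$. Then there is an index $l$ with*
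$$(\lambda_l-\lambda_{l+1})\sin2\theta\le2\xi,\qquad\big|\lambda_l-|\nu|\big|\le\xi/\sin\theta .$$

### 3.2. GUTs with radial weights

Write $R=\|v\|^2$ and $u=v/\|v\|$ for the whitened data. The usual robust estimators are described by weights $\psi,\chi\ge0$ with
$$E_G[\psi(R)uu^H]=\frac1dI,\qquad P(v)\propto E_G[\chi(R)uu^T],\qquad E_G\chi(R)=1.\tag{1}$$
Taking traces gives $E_G\psi(R)=1$.

**Definition 2.** A GUT is *radial and $K$-bounded* at $F$ if $C(G)$ depends only on $G^\circ$ and (1) holds with $\psi,\chi\le K$. It is *$K$-smooth* if, in addition, $\psi$ and $\chi$ are locally Lipschitz with $|r\psi'(r)|\le K$ and $|r\chi'(r)|\le K$.

The weights may depend on $G$, but only through $G^\circ$. The conditions on the weights are imposed only at those $G$ with $\varepsilon\le1/d$ for which $C(G)$ is diagonal and $R$ has no atoms under $N$.

Under A2, the sign pseudo-covariance matrix (SPM, $\chi=1$) paired with Tyler's, Huber's or the biweight S-estimator is $K$-smooth, with $K$ independent of $d$. Paired with the minimum covariance determinant (MCD) estimator, it is $K$-bounded. See Appendix A.

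**Theorem 1.** *There are $c$ and $d_0$, depending only on $K$ and $\kappa$, such that the following hold for $d\ge d_0$.*

*(a) Under A2, every radial $K$-smooth GUT has $\varepsilon^*\le c/d^2$.*

*(b) For normal sources, every radial $K$-bounded GUT has $\varepsilon^*\le c\Delta/d$.*

The outliers in the proof lie at the typical Mahalanobis distance, and they make two circularity coefficients equal. The failure is not an artifact of non-uniqueness. If the common value is non-zero, an arbitrarily small change in the phases of the outliers makes both coefficients simple. The two corresponding outputs then have interference share $1/2-o(1)$.

### 3.3. Tyler's scatter with the sign pseudo-covariance matrix

The choice $\psi=\chi=1$ is the estimator gut5 of [1]. Let $1\ge\lambda_1\ge\dots\ge\lambda_d\ge0$ be the singular values of $d\,E_F[uu^T]$, that is, its circularity coefficients multiplied by $d$. Define the relative gap
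$$g=\min_{1\le l<d}\frac{\lambda_l-\lambda_{l+1}}{1+\lambda_l}.$$

**Theorem 2.** *Assume A2 and fix $\theta\in(0,\pi/4]$. For $d\ge d_0(\kappa,\theta)$, the GUT based on Tyler's scatter and the SPM satisfies*
$$\varepsilon_\theta=\frac{g\sin2\theta}{d}\big(1+O(1/d)\big).$$

It is observed in [1] that close circularity coefficients warn of unreliable separation. Theorem 2 converts the gaps into a tolerable fraction of outliers. It also identifies the most favorable spectrum: the numbers $1+\lambda_l$ should form a geometric progression from $2$ to $1$.

**Corollary 1.** *Fix $\kappa\ge3$. For the GUT of Theorem 2, the supremum of $\varepsilon^*$ over all sources satisfying A2 is*
$$\frac{\ln2}{d^2}\big(1+O(1/d)\big).$$
*Normal sources attain this value up to the same relative error.*

**Example 1.** The leading term is $0.27\%$ for $d=16$ and $0.017\%$ for $d=64$. The corresponding values of $1/d$ are $6.3\%$ and $1.6\%$. A signal-to-interference ratio of 10 dB corresponds to $\sin^2\theta=1/11$, and is reached at about $0.57\,\varepsilon^*$.

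## 4. The best possible GUT

### 4.1. A bound for all pairs of matrices

The next bound needs only equivariance. Its proof is a symmetry argument of the kind used for breakdown points by Davies and Gather [13]. Let $F_a$ be the law of $s_a$, and let $\mathrm{TV}$ denote total variation distance.

**Theorem 3.** *Every GUT satisfies $\varepsilon^*\le2\min_{a\ne b}\mathrm{TV}(F_a,F_b)$.*

**Example 2.** Let
$$s_i=\sqrt{(1+k_i)/2}\;x_i+j\sqrt{(1-k_i)/2}\;x_i',$$
where the $x_i,x_i'$ are i.i.d. normal, uniform or logistic with unit variance, and $k_i\le1/2$. For these laws $\mathrm{TV}(tx,t'x)=O(|\ln(t/t')|)$. Hence every GUT has $\varepsilon^*=O(\Delta)=O(1/d)$.

### 4.2. A projection GUT

We adapt the projection estimator of Maronna, Stahel and Yohai [11]. Fix a trimming level $0<\eta\le1/4$. For $b\in\mathbb C^d$, let $q_b$ be the quantile function of $(\mathrm{Re}\,b^Hz)^2$, and put
$$T(b)=\int_0^{1-\eta}q_b(t)\,dt,\qquad n_\pm(b)=T(b)\pm T(jb).$$
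Suppose that $n_+$ is bounded above and away from zero on the unit sphere. Consider the positive definite $C$ and the complex symmetric $P$ that minimize, respectively,
$$\sup_{b\ne0}\left|\ln\frac{b^HCb}{n_+(b)}\right|\qquad\text{and}\qquad\sup_{b\ne0}\frac{|\mathrm{Re}\,b^HPb^*-n_-(b)|}{n_+(b)}.\tag{2}$$
Both sets of minimizers are non-empty, compact and convex, and we select their centroids. Centroids commute with linear bijections, so this gives a scatter matrix and a pseudo-scatter matrix. We call the resulting transform the *projection GUT*.

**Theorem 4.** *(a) For normal sources, the projection GUT with $\eta=1/4$ has $\varepsilon^*\ge c\Delta$, where $c>0$ is absolute.*

*(b) Suppose that $Ee^{|s_i|/\kappa}\le2$ for all $i$ and that $\Delta\ge\Delta_0>0$. For a sufficiently small $c=c(\kappa)>0$, the projection GUT with $\eta=c\Delta_0/\ln^2(e/\Delta_0)$ has $\varepsilon^*\ge\eta$.*

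Theorems 1(b), 3 and 4(a), with Example 2, give the following comparison.

**Corollary 2.** *For normal sources with all $k_i\le1/2$, the supremum of $\varepsilon^*$ over all GUTs lies between two absolute constant multiples of $\Delta$. For $d\ge d_0(K)$, every radial $K$-bounded GUT has $\varepsilon^*=O(\Delta/d)$.*

For $k_i$ equally spaced in $[0,1/2]$, the optimal order is therefore $1/d$, while radial weights give $O(d^{-2})$. For the uniform and logistic sources of Example 2 with the same $k_i$, the optimum lies between $c/(d\ln^2d)$ and $c'/d$.

## 5. Conclusions

A GUT does not inherit the breakdown point of its two matrices. Under the stated conditions, weighting by the Mahalanobis distance limits separation breakdown to $O(d^{-2})$. For normal sources with $k_i\le1/2$, this loses at least a factor of order $d$ against the best GUT.

The results concern functionals and large $d$, so they do not conflict with the favorable simulations for $d=4$ in [1]. Discontinuous weights such as those of the MCD are covered only for normal sources. The logarithmic gap for non-normal sources remains open. The projection GUT shows what is possible, but we have no efficient algorithm for it.

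## Appendix A. Weights of standard estimators

All the estimators below depend on $z$ only through $zz^H$, and hence on $G$ only through $G^\circ$.

Tyler's estimator has $\psi=1$. In the notation of [1, Appendix A], Huber's estimator has $\psi(r)=\min(r,c^2)/(\beta d)$. For a fixed tuning probability, $c^2/d\to1$ and $\beta\to1$, so $K$ is bounded.

For the other two estimators, let $C=\mathrm{diag}(1/y_i)$, $Y=\sum y_i$ and $\varepsilon\le1/d$, with $d$ large. Markov's inequality gives
$$F(R\ge tY)\le1/t,\qquad F(R\le tY)\le2\kappa\sqrt{2t}.$$
For the second bound, note that $R\le tY$ forces the indices with $|s_i|^2\le2t$ to carry at least half of $Y$. Fix $t=t(\kappa)$ so that $G(R\le tY)\le1/6$.

The biweight S-estimator with maximal breakdown tuning minimizes $\det C$ subject to $E\rho(R)=1/2$, where $\rho(r)=1-(1-r)_+^3$. Its Lagrange condition is the first equation of (1), with $\psi\propto r\rho'(r)$. Let $\rho(r_0)=1/4$ and $\rho(r_1)=3/4$. The constraint gives $G(R\ge r_0)\ge1/3$ and $G(R\le r_1)\ge1/3$. Thus $Y\ge r_0/4$ and $G(tr_0/4\le R\le r_1)\ge1/6$. The normalizing constant $E[R\rho'(R)]$ is therefore bounded below, which proves $K$-smoothness.

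The MCD is proportional to the covariance of its own inner half. Thus $\psi\propto r\,1\{r\le r_*\}$, with $G(R\le r_*)=1/2$. Here $r_*\le3Y$ and $G(tY<R\le r_*)\ge1/3$, so $\psi\le9/t$.

## Appendix B. Proofs

Throughout, $X_i=|s_i|^2$ and $\delta=d\varepsilon$.

**Proof of Lemma 1.** (i) A diagonal GUT matrix exists. Any real rotation of its two rows with equal coefficients gives another GUT matrix. Some rotation equalizes the moduli of the two entries of a row.

(ii) Taking moduli entrywise gives $\sum_l(\lambda_l-|\nu|)^2|w_l|^2\le\xi^2$. Let $t_1\le t_2$ be the two smallest distances $|\lambda_l-|\nu||$. They can be taken at adjacent indices $l,l+1$. Then
$$\xi^2\ge t_1^2\cos^2\theta+t_2^2\sin^2\theta\ge(t_1+t_2)^2\sin^2\theta\cos^2\theta .$$
Both claims follow, since $\lambda_l-\lambda_{l+1}\le t_1+t_2$. □

**Lemma 2.** *Assume A2, and let $d$ be large. Let $R=\sum y_iX_i$, where $y_i>0$, $\sum y_i=d$ and $\max y_i=O(1)$. Let $0\le\psi\le K$ and $\omega(r)=\psi(r)/r$. Then $\mathrm{Var}\,R=O(d)$ and $ER^{-2}=O(d^{-2})$. Moreover:*

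*(a) If $|r\psi'(r)|\le K$, then*
$$dE[\omega(R)X_i]=E\psi(R)+O(1/d),\qquad dE[\omega(R)s_i^2]=k_iE\psi(R)+O(1/d).$$

*(b) Let the sources be normal, and put $\sigma_i^\pm=y_i(1\pm k_i)/2$. Then $R$ has a density bounded by $O(d^{-1/2})$. There is a function $f_\psi$ with $f_\psi(0)=0$ such that*
$$dE[\omega(R)y_iX_i]=f_\psi(\sigma_i^+)+f_\psi(\sigma_i^-),\qquad dE[\omega(R)y_is_i^2]=f_\psi(\sigma_i^+)-f_\psi(\sigma_i^-),$$
*and, for $0\le\sigma,\sigma'\le\max y_i$,*
$$f_\psi(\sigma)-f_\psi(\sigma')=(\sigma-\sigma')\big(E\psi(R)+O(d^{-1/2})\big).$$

**Proof.** The variance bound is immediate. By A2, $Ee^{-tX_i}\le1-t/2$ for $t\le1/\kappa$, and $Ee^{-tX_i}\le\kappa t^{-1/2}$ for all $t$. With monotonicity in $t$, these give $Ee^{-tX_i}\le(1+ct)^{-1/2}$ for some $c>0$. At least $cd$ of the $y_i$ exceed $1/2$. Hence $R_i=R-y_iX_i$ satisfies
$$ER^{-2}\le ER_i^{-2}=\int_0^\infty t\,Ee^{-tR_i}\,dt=O(d^{-2}).$$

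(a) Since $|\omega'(r)|\le2K/r^2$, we have $|\omega(R)-\omega(R_i)|\le2Ky_iX_i/R_i^2$. As $R_i$ is independent of $s_i$,
$$E[\omega(R)X_i]=E\omega(R)+O(d^{-2}),\qquad E[\omega(R)s_i^2]=k_iE\omega(R)+O(d^{-2}).$$
Multiplying the first relation by $y_i$ and summing gives $dE\omega(R)=E\psi(R)+O(1/d)$.

(b) Now $R$ is a sum of independent $\chi^2_1$ variables with coefficients $\sigma_i^\pm$, at least $cd$ of which exceed $1/4$. Fourier inversion bounds its density by
$$\int(1+t^2/4)^{-cd/4}dt=O(d^{-1/2}).$$
A sum of independent gamma variables is self-decomposable, and self-decomposable laws are unimodal [17]. Thus $\mathrm{TV}(R,R+x)=O(x/\sqrt d)$ for $x\ge0$.

On $[d/2,\infty)$ we have $\omega\le2K/d$. By the Cauchy–Schwarz and Chebyshev inequalities, $E[R^{-1};R<d/2]=O(d^{-3/2})$ and $E|d/R-1|=O(d^{-1/2})$. Therefore
$$dE\omega(R+x)=E\psi(R)+O\big((1+x)/\sqrt d\big).\tag{3}$$

Let $Z,Z'$ be independent $\chi^2_2$ variables, independent of $R$, and set $f_\psi(\sigma)=d\sigma E\omega(R+\sigma Z)$. Size-biasing $\chi^2_1$ gives $\chi^2_3$, which proves the two identities. The mixed term in $s_i^2$ vanishes by symmetry. Finally,
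$$\frac{\sigma}{1+2\sigma t}-\frac{\sigma'}{1+2\sigma't}=\frac{\sigma-\sigma'}{(1+2\sigma t)(1+2\sigma't)}.$$
By uniqueness of Laplace transforms,
$$f_\psi(\sigma)-f_\psi(\sigma')=(\sigma-\sigma')\,dE\omega(R+\sigma Z+\sigma'Z'),$$
and (3) applies. □

**Proof of Theorem 1.** *Step 1: the outliers.* Choose $a\ne b$ with $|k_a-k_b|=\Delta$. Let $N$ be the law of
$$\varrho\,e^{j\phi}(e_a\pm je_b)/\sqrt2 .$$
The two signs are equally likely. The variable $\varrho^2$ is uniform on $[d-M\sqrt d,\,d+M\sqrt d]$ and independent of the sign and of $\phi$. The phase satisfies $E[e^{2j\phi}\mid\pm]=\alpha\mp j\beta$. Any $\alpha,\beta\in\mathbb C$ with $|\alpha|+|\beta|\le1$ can be realized. Take $0<\delta\le d^{-1/2}$. We will choose $M$ first, then $\delta$.

We may assume that the GUT is defined at these $G$. The law $G^\circ$ does not depend on $(\alpha,\beta)$ and is invariant under sign changes. Hence $C(G)=\mathrm{diag}(1/y_i)$, and the $y_i$, $\psi$ and $\chi$ do not depend on $(\alpha,\beta)$. Rescale the $y_i$ and the argument of the weights so that $\sum y_i=d$. This preserves the bounds on the weights.

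With $\omega=\psi/r$, the first equation of (1) reads
$$(1-\varepsilon)\,dE_F[\omega(R)y_iX_i]+\delta h_i=1.\tag{4}$$
Here $h_i=y_iE_N\psi(R)/(y_a+y_b)\le K$ for $i\in\{a,b\}$, and $h_i=0$ otherwise. Put $\bar\chi=E_N\chi(R)$ and $p_i=(1-\varepsilon)dE_F[\chi(R)u_i^2]$. The matrix $dE_G[\chi(R)uu^T]$ equals $\mathrm{diag}(p_i)$ plus the following block in coordinates $a,b$:
$$\frac{\delta\bar\chi}{y_a+y_b}\begin{pmatrix}\alpha y_a&\beta\sqrt{y_ay_b}\\ \beta\sqrt{y_ay_b}&-\alpha y_b\end{pmatrix}.\tag{5}$$

*Step 2: the scales are bounded.* The measure $(1-\varepsilon)\psi(R)\,dF$ has mass at least $1-K\varepsilon\ge1/2$, and density at most $K$ with respect to $F$. For a small constant $c_1$, the event $\{X_i\ge c_1,\ R\le8Kd\}$ has $F$-probability at least $1-1/(4K)$. Its mass under the weighted measure is therefore at least $1/4$. Equation (4) gives $y_i\le32K/c_1$.

Lemma 2 now applies to $\psi$ and to $\chi$. Note that $E_F\psi(R)$ and $E_F\chi(R)$ both equal $1+O(\varepsilon)$.

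*Step 3: $p_a$ and $p_b$ are close.* In case (a), Lemma 2(a) and (4) give
$$y_i+\delta h_i=1+O(1/d),\qquad p_i=y_ik_i+O(1/d).$$
Thus $y_i=1+O(d^{-1/2})$, and so $|h_a-h_b|\le K|y_a-y_b|$. It follows that $y_a-y_b=O(1/d)$ and $p_a-p_b=O(1/d)$.

In case (b), Lemma 2(b) and (4) again give $y_i=1+O(d^{-1/2})$. Subtract (4) for $b$ from (4) for $a$. Since $|\sigma_a^\pm-\sigma_b^\pm|=O(|y_a-y_b|+\Delta)$, we obtain
$$|y_a-y_b|=O(d^{-1/2})\,(|y_a-y_b|+\Delta).$$
Hence $|y_a-y_b|\le\Delta$ for large $d$. Lemma 2(b) applied to $\chi$ then gives $p_a-p_b=O(\Delta)$.

None of the constants so far depends on $M$ or $\delta$.

*Step 4: the outliers receive weight.* Under $N$, we have $R=\varrho^2(y_a+y_b)/2$. In case (a), take $M=1$. Then $R/d\to1$ in probability under both $F$ and $N$. Since $\chi$ is bounded and $K$-Lipschitz in $\ln r$, we get $\bar\chi\ge1/2$ for large $d$.

In case (b), Chebyshev's inequality gives a constant $M_1$ such that $J=[d-M_1\sqrt d,\,d+M_1\sqrt d]$ satisfies $E_F[\chi(R);R\in J]\ge1/2$. The density bound in Lemma 2(b) yields $\int_J\chi(r)\,dr\ge c\sqrt d$. Since $(y_a+y_b)/2=1+O(d^{-1/2})$, a sufficiently large constant $M$ makes the range of $R$ under $N$ contain $J$. There $R$ is uniform on an interval of length $O(\sqrt d)$, so $\bar\chi\ge c>0$.

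*Step 5: the tie.* Take $\delta=B/d$ in case (a) and $\delta=B\Delta$ in case (b), with $B$ a large constant. If $\Delta=0$ in case (b), any small $\delta$ will do. For large $d$ we have $\delta\le d^{-1/2}$, and
$$\alpha=\frac{p_b-p_a}{\delta\bar\chi}$$
has modulus at most $1/2$. With this $\alpha$ and $\beta=0$, (5) makes entries $a$ and $b$ equal to a common value $p$. Lemma 1(i) gives $\varepsilon^*\le\delta/d$.

For the remark following the theorem, let $p\ne0$ and take $\beta$ to be a small positive multiple of $p$. For all but finitely many such multiples, the two singular values of the block are simple in the whole matrix. Their Takagi vectors are $(e_a\pm e_b)/\sqrt2$ up to phases, and $y_a/y_b\to1$. □

For Theorem 2 we need an expansion of Tyler's estimator. Write $\Gamma=C^{-1}$ and
$$\mathcal C_G(\Gamma)=dE_G\frac{zz^H}{z^H\Gamma z},\qquad\mathcal P_G(\Gamma)=dE_G\frac{zz^T}{z^H\Gamma z}.$$
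Tyler's equation is $\Gamma^{-1}=\mathcal C_G(\Gamma)$. After whitening by $\Gamma^{1/2}$, the matrix $\mathcal P_G(\Gamma)$ becomes $d$ times the SPM.

**Lemma 3.** *Assume A2, let $d$ be large, and let $\delta\le2/d$. Tyler's equation at $G$ has a unique solution $\Gamma$ with trace $d$. Label the sources in the order of the $\lambda_i$. There is a diagonal matrix $D$, depending only on $F$ and with $|D_{ii}|=1+O(1/d)$, such that*
$$\begin{aligned}\tilde C&:=D\Gamma^{-1}D^H=I+\delta E_N[\tilde u\tilde u^H]+O(\delta/d),\\ \tilde P&:=D\mathcal P_G(\Gamma)D^T=\Lambda+\delta E_N[\tilde u\tilde u^T]+O(\delta/d),\end{aligned}\tag{6}$$
*where $\Lambda=\mathrm{diag}(\lambda_i)$ and $\tilde u=Dz/\|Dz\|$.*

**Proof.** Let $\mathcal B$ be the set of Hermitian $\Gamma$ with trace $d$ and $\|\Gamma-I\|_F\le1/2$. We first show that, on $\mathcal B$,
$$\|\mathcal C_F(\Gamma)-\mathcal C_F(\Gamma')\|+\|\mathcal P_F(\Gamma)-\mathcal P_F(\Gamma')\|\le c\|\Gamma-\Gamma'\|_F/d.\tag{7}$$
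Put $V=\Gamma-\Gamma'$. Each norm is at most the supremum, over unit vectors $b,b'$, of
$$4d\,E\big[\,|b^Hs|\,|b'^Hs|\,|s^HVs|\,\|s\|^{-4}\big].$$
Independence and A2 give $E|b^Hs|^4=O(1)$. Since $V$ has trace zero, they also give $E|s^HVs|^2=O(\|V\|_F^2)$. So the event $\|s\|^2\ge d/2$ contributes $O(\|V\|_F/d)$.

For independent $X_i\ge0$, one has $\Pr(\sum X_i\le\sum EX_i-t)\le\exp(-t^2/(2\sum EX_i^2))$ [18]. The complementary event therefore contributes at most $4d\,e^{-d/(8\kappa)}\|V\|$. This proves (7).

*Existence.* The matrix $\mathcal C_F(I)$ is diagonal and equals $I+O(1/d)$ by Lemma 2(a). On $\mathcal B$, the outlier term $\varepsilon\mathcal C_N(\Gamma)$ has Frobenius norm at most $2\delta$. Hence $\|\mathcal C_G(\Gamma)-I\|_F=O(d^{-1/2})$ on $\mathcal B$. The continuous map sending $\Gamma$ to $\mathcal C_G(\Gamma)^{-1}$, rescaled to trace $d$, therefore maps $\mathcal B$ into itself. Brouwer's theorem gives a fixed point. The rescaling factor there is $1$, because $\mathrm{tr}(\Gamma\mathcal C_G(\Gamma))=d$.

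*Uniqueness.* We recall the standard argument. Given two non-proportional solutions, change basis so that they are $I$ and a diagonal $\Gamma'$. Let $L$ be the eigenspace of the largest eigenvalue $t$ of $\Gamma'$, and let $z_L$ be the projection of $z$ on $L$. Then
$$t\|z_L\|^2/(z^H\Gamma'z)\ge\|z_L\|^2/\|z\|^2,$$
strictly so outside $L\cup L^\perp$. Both sides have mean $\dim L/d$, so $F$ is carried by two complementary subspaces. But $\Pr(s_i=x)\le1/2$ for every $x$. Conditioning on suitable coordinates shows that a subspace of codimension $m$ has $F$-mass at most $2^{-m}$. For $d\ge3$ this is a contradiction.

*Expansion.* The solution $\Gamma_0$ at $F$ is diagonal, and equals $I+O(1/d)$ by (7). Subtracting the equations for $\Gamma$ and $\Gamma_0$ and using (7) gives
$$\|\Gamma-\Gamma_0\|_F\le c\big(d^{-1/2}\|\Gamma-\Gamma_0\|_F+\delta\big).$$
Hence $\|\Gamma-\Gamma_0\|_F=O(\delta)$.

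Choose $D$ diagonal with $D^HD=\Gamma_0$ and $D\mathcal P_F(\Gamma_0)D^T=\Lambda$. By (7), replacing $\Gamma$ by $\Gamma_0$ in the $F$-terms costs $O(\delta/d)$. So does dropping the factor $1-\varepsilon$. In the $N$-terms, $z^H\Gamma z=\|Dz\|^2(1+O(\delta))$, which costs $O(\delta^2)=O(\delta/d)$. □

**Proof of Theorem 2.** Multiplying the inequalities $1+\lambda_{l+1}\le(1-g)(1+\lambda_l)$ gives
$$g\le1-2^{-1/(d-1)}\le\frac{\ln2}{d-1}.\tag{8}$$
So only $\delta\le2/d$ needs to be considered. If $g=0$, then $\varepsilon_\theta=0$ by Lemma 1(i). Assume that $g>0$.

*Lower bound.* Up to scale, each row of a GUT matrix has the form $w^HD$, where $\|w\|=1$ and $\tilde Pw^*=\mu\tilde Cw$ for some $\mu\in[0,1]$. With $\zeta=\tilde u^Hw$, (6) gives
$$\Lambda w^*-\mu w=-\delta E_N[\tilde u(\zeta^*-\mu\zeta)]+O(\delta/d).$$
Project onto the complex orthogonal complement of $w$, and put $\nu=w^H\Lambda w^*=\mu+O(\delta)$. The projection of $\tilde u$ has norm $\sqrt{1-|\zeta|^2}$, and $|\zeta|\sqrt{1-|\zeta|^2}\le1/2$. Therefore
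$$\|\Lambda w^*-\nu w\|\le\tfrac12\delta(1+\mu)+O(\delta/d).$$

Suppose that the row has interference share at least $\sin^2\theta$. Then $\max_l|w_l|^2\le\cos^2\theta'$ for some $\theta'\le\theta$ with $\theta'=\theta-O(1/d)$. Lemma 1(ii) gives an index $l$ with $\lambda_l=\mu+O(\delta)$ and
$$(\lambda_l-\lambda_{l+1})\sin2\theta'\le\delta(1+\lambda_l)(1+O(1/d)).$$
Hence $\delta\ge g\sin2\theta\,(1-O(1/d))$.

*Upper bound for $\theta=\pi/4$.* Let the minimum defining $g$ be attained at $a$. Put $b=a+1$ and $\gamma=\lambda_a-\lambda_b=g(1+\lambda_a)$.

Place the outliers at $\pm e^{j\phi}D^{-1}e_a$, where $t=Ee^{2j\phi}$ is any point of the closed unit disc. Then $\Gamma$ is diagonal and does not depend on $t$. By (6), $d$ times the SPM is diagonal, with entries $p_a+\delta t$ and $p_b$ at $a$ and $b$. Here $p_a$ and $p_b$ do not depend on $t$, and
$$p_a=(1-\delta)\lambda_a+O(\delta/d),\qquad p_b=\lambda_b+O(\delta/d).$$
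Take $\delta=g(1+B/d)$ with $B$ a large constant. Then $\big||p_a|-|p_b|\big|\le\delta$. Some $t$ therefore gives $|p_a+\delta t|=|p_b|$, and Lemma 1(i) applies.

*Upper bound for $\theta<\pi/4$.* Put $\theta'=\theta+B/d$ and $\delta=g\sin2\theta'$. Place the outliers at $\pm jD^{-1}x$, where $x=e_a\cos\phi+e_b\sin\phi$ and
$$(\cos2\phi,\sin2\phi)=(\sin2\theta',-\cos2\theta').$$
By sign symmetry, coordinates $a,b$ form a diagonal block of $\tilde C$ and of $\tilde P$. Since $\gamma=O(1/d)$, (6) shows that this block of $\tilde C^{-1/2}\tilde P(\tilde C^{-1/2})^T$ equals $S+O(\gamma/d)$, where
$$S=\mathrm{diag}(\lambda_a,\lambda_b)-\gamma\sin2\theta'\;xx^T .$$
The traceless part of the real matrix $S$ is
$$\frac\gamma2\cos2\theta'\begin{pmatrix}\cos2\theta'&\sin2\theta'\\ \sin2\theta'&-\cos2\theta'\end{pmatrix},$$
so its eigenvectors make the angle $\theta'$ with the axes. Its eigenvalues differ by $\gamma\cos2\theta'$, and their sum is at least $\gamma(1-\sin2\theta')$. Its singular values therefore differ by at least $c\gamma$.

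Apply first-order eigenvector perturbation to the block times its Hermitian transpose. The error $O(\gamma/d)$ moves the Takagi directions by $O(1/d)$. The factors $\tilde C^{-1/2}$ and $D$ change the interference share by a further $O(1/d)$. For large $d$, these constants do not depend on $B$. A large constant $B$ therefore gives a row with interference share at least $\sin^2\theta$. □

**Proof of Corollary 1.** The upper bound follows from Theorem 2 and (8).

For normal sources, $d\,E_F[u_i^2]$ is real. It is continuous in $(k_1,\dots,k_d)\in[0,1]^d$, because $\Gamma_0$ is the unique solution in the compact set $\mathcal B$ of an equation that is jointly continuous. It equals $0$ when $k_i=0$ and $1$ when $k_i=1$. By the Poincaré–Miranda theorem, this map covers $[0,1]^d$. In particular, some normal sources have $\lambda_l=2^{(d-l)/(d-1)}-1$ for all $l$. For these, $g=1-2^{-1/(d-1)}$. □

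**Proof of Theorem 3.** Let $F'$ be the law of $s$ with coordinates $a$ and $b$ exchanged. Then $\tau=\mathrm{TV}(F,F')\le2\,\mathrm{TV}(F_a,F_b)$. The law
$$G=\frac{\max(F,F')}{1+\tau}$$
is a contamination of $F$ with $\varepsilon=\tau/(1+\tau)$. It is invariant under sign changes and under the exchange. If the GUT is defined at $G$, equivariance makes $C$ and $P(v)$ diagonal, each with equal entries at $a$ and $b$. Lemma 1(i) applies. □

**Proof of Theorem 4.** Let $I_b(x)=\int_0^xq_b(t)\,dt$, computed under $F$. Comparing the quantiles of $F$ and $G$ gives, for $\varepsilon\le\eta$,
$$(1-\varepsilon)\,I_b\Big(1-\frac{\eta}{1-\varepsilon}\Big)\le T_G(b)\le(1-\varepsilon)\,I_b\Big(\frac{1-\eta}{1-\varepsilon}\Big).\tag{9}$$
With $\Lambda_0=\mathrm{diag}(k_i)$, we have $I_b(1)=(\|b\|^2+\mathrm{Re}\,b^H\Lambda_0b^*)/2$.

In case (a), $I_b(x)$ is $I_b(1)$ times a fixed function of $x$ that is smooth near $3/4$. In case (b), Bernstein's inequality gives $\Pr(|\mathrm{Re}\,b^Hs|>t\|b\|)\le2e^{-ct}$, so
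$$I_b(1)-I_b(1-2\eta)=O(\eta\ln^2(1/\eta))\,\|b\|^2.$$
In both cases, (9) yields
$$T_G(b)=c_0\big(I_b(1)+O(\xi)\|b\|^2\big),$$
with $c_0>0$ independent of $b$. Here $\xi=\varepsilon$ in case (a), for $\varepsilon\le1/8$, and $\xi=\eta\ln^2(1/\eta)$ in case (b).

For small $\xi$ the projection GUT is therefore defined at $G$. The candidates $c_0I$ and $c_0\Lambda_0$ make both criteria in (2) $O(\xi)$. For a complex symmetric matrix $V$, $\sup_{\|b\|=1}|\mathrm{Re}\,b^HVb^*|=\|V\|$. Hence all minimizers, and their centroids, satisfy
$$C=c_0(I+O(\xi)),\qquad P=c_0(\Lambda_0+O(\xi)).$$

Every row $w^H$ of a GUT matrix, scaled to unit norm, satisfies $Pw^*=\mu Cw$ with $\mu=O(1)$. Thus $\|\Lambda_0w^*-\mu w\|=O(\xi)$. By Lemma 1(ii), an interference share of at least $1/2$ requires $\Delta=O(\xi)$. This is impossible when $\varepsilon\le c\Delta$ in case (a), or when $\varepsilon\le\eta$ in case (b), provided that $c$ is small. □
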